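\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}

\begin{document}
\title{A Short Convergence Proof for Federated Edge Learning with
Streaming Data: An Excess-Loss Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the devices of a federated learning (FL) system keep collecting data
during training, the global model has to follow a moving optimizer. Hu, Chen,
and Larsson bounded the resulting mean-square error for heterogeneous data,
arbitrary device scheduling, and sampling noise that grows with the gradient.
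In this work, we give a shorter proof of their theorem with the same
assumptions, learning rates, and constants. We consider one device at a time
and express both descent and noise through its excess loss, i.e., its loss
minus its own minimum. A single inequality for one stochastic gradient step
then replaces the separate analyses of the mean and the variance of the
aggregated update. The same inequality also gives an error floor that does not
depend on the smoothness constant, for a wider range of learning rates when
the noise is strong.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model by averaging updates that
devices compute from their own data \cite{mcmahan}. At the wireless edge,
energy and bandwidth are scarce, so only some of the devices contribute to
each iteration. If samples also arrive over time, the loss function changes
while it is being minimized.

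Convergence under partial participation has been studied for fixed losses,
with random sampling \cite{li,wang}, importance sampling \cite{chen}, and
biased selection \cite{cho}. Another line of work bounds the distance to a
drifting optimizer, for centralized \cite{madden,cutler}, federated
\cite{rizk}, and decentralized \cite{abrar} algorithms. Hu, Chen, and Larsson
\cite[Theorem~1]{hu} combine drift with arbitrary scheduling and
gradient-dependent noise. Their result is the subject of this paper.

\begin{table}[t]
\caption{Steps used in the two analyses.}
\label{tab:steps}
\centering
\begin{tabular}{l|cc}
\hline
\textbf{Step} & \cite{hu} & \textbf{This work}\\
\hline
One-step lemma & \checkmark & \checkmark\\
Splitting the update into mean and noise & \checkmark & \\
Variance lemma via the local optimizers & \checkmark & \\
Tracking two heterogeneity measures & \checkmark & \\
Case distinction for the drift & \checkmark & \\
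Unrolling a scalar recursion & \checkmark & \checkmark\\
\hline
Hessians, to bound the global optimizer & \checkmark & \\
Series lemma, to pass to the limit & \checkmark & \\
\hline
\end{tabular}
\end{table}

\subsection{Motivation and Related Work}
The only proof of this theorem known to us is the one in \cite{hu}, which
adapts \cite{li}. It splits the aggregated gradient into mean and noise. One
lemma handles the mean by regrouping the local losses around the global
minimum value. A second lemma handles the variance through the distances to
the local optimizers.

Shorter arguments exist for related problems. The closest to ours is that of
Loizou et al. \cite[Corollary~3.3]{loizou}, who analyze stochastic gradient
descent (SGD) on a fixed finite sum through the excess losses of the summands
at the global optimizer. The same quantities appear in \cite{chen}, under the
noise model used here but with unbiased aggregation. Bounding the second
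moment of a stochastic gradient by an excess loss is also standard
\cite{khaled}. In such arguments the learning rate is typically small enough
for the excess loss at the current iterate to be discarded. The learning rates
in \cite{hu} include a range where that term has the wrong sign. The
contraction-mapping analysis in \cite{abrar} treats streaming data, but with
exact gradients and all agents active.

\subsection{Novelty and Contributions}
We prove the theorem of \cite{hu} from one lemma, which concerns a single
non-negative function and an arbitrary reference point. Descent and noise are
both charged to the excess loss at the current iterate. Whatever remains of
that term is bounded by reflecting the iterate through the reference point,
since the excess loss is non-negative at the reflected point too. This covers
all the learning rates of \cite{hu} at once. Tab.~\ref{tab:steps} lists the
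steps that become unnecessary.

The individual inequalities are known. In particular, \eqref{eq:self} below is
classical and is used in \cite{hu,li,loizou}, and a summed form of
\eqref{eq:reflect} is recorded in \cite[Lemma~5]{wang}, where it controls
local trajectories. We treat the drift by Young's inequality, as is usual in
tracking analyses, and we unroll the final recursion as in \cite{hu}. Our
contribution is the combination, which reaches the constants of \cite{hu}
without a variance analysis. It also yields the improvements in
Remarks~\ref{rem:omega} and~\ref{rem:rate}. No result of the cited papers is
used as a black box.

\subsection{Paper Organization}
Sec.~\ref{sec:model} describes the learning process, Sec.~\ref{sec:analysis}
states the assumptions and results, and Sec.~\ref{sec:conclusion} concludes.
All proofs are collected in the Appendix, where part~\ref{app:thm} contains
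the entire proof of the theorem.

\section{System Model}
\label{sec:model}
A set of devices $\mathcal{K}=\{1,\ldots,K\}$ trains a model
$\bt\in\mathbb{R}^d$. We fix a realization of the data streams. At iteration
$t$, device $k$ holds a fraction $p_k(t)$ of all data and has a differentiable
local loss $F_k^t$. The global loss is
\begin{equation*}
F^t(\bt)=\sum_{k\in\mathcal{K}}p_k(t)F_k^t(\bt).
\end{equation*}
As in the convergence analysis of \cite{hu}, each scheduled device takes one
SGD step with learning rate $\alpha>0$. Iteration $t=1,2,\ldots$ runs as
follows.
\begin{enumerate}
\item The server chooses a non-empty set $\Pi(t)\subseteq\mathcal{K}$ and
weights $w_k(t)\geq0$, $k\in\Pi(t)$, that sum to one.
\item Every $k\in\Pi(t)$ draws a mini-batch and computes a stochastic gradient
$\bg_k(t)$ of $F_k^t$ at the current model $\bt(t)$.
\item The next model is the weighted average
\begin{equation}
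\bt(t+1)=\sum_{k\in\Pi(t)}w_k(t)\left[\bt(t)-\alpha\bg_k(t)\right].
\label{eq:update}
\end{equation}
\end{enumerate}
The set and the weights may depend on the past, the channels, and the energy
queues, but not on the current mini-batches.\footnote{For Algorithm~1 of
\cite{hu}, $\Pi(t)$ is the set that remains after the devices that would miss
the deadline have been dropped.} We write $\E_t$ for the expectation over
these mini-batches, given the past, $\Pi(t)$, and the weights.

\section{Convergence Analysis}
\label{sec:analysis}
Let $F^{t,*}$ and $F_k^{t,*}$ be the minimum values of $F^t$ and $F_k^t$,
attained at $\bt^{t,*}$ and $\bt_k^{t,*}$. The \emph{excess loss} of device
$k$ is
\begin{equation*}
h_k^t(\bt)=F_k^t(\bt)-F_k^{t,*}\geq0.
\end{equation*}
All norms are Euclidean. The definition and the five assumptions below are
those of \cite{hu}.

\begin{definition}[Heterogeneity]
\label{def:het}
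For $\Pi\subseteq\mathcal{K}$ with weights $w_k\geq0$ that sum to one, let
\begin{align*}
\Gamma_1^t(\Pi)&=F^{t,*}-\sum\nolimits_{k\in\Pi}w_kF_k^{t,*},\\
\Gamma_2^t(\Pi)&=F^{t,*}-\sum\nolimits_{k\in\Pi}w_kF_k^t(\bt^{t,*}).
\end{align*}
Let $\varphi_1$ and $\varphi_2$ be uniform upper bounds on $|\Gamma_1^t(\Pi)|$
and $|\Gamma_2^t(\Pi)|$, and put $\Omega=2(\varphi_1+\varphi_2)$.
\end{definition}

\begin{assumption}[Smoothness]
\label{as:smooth}
Every $f=F_k^t$ has an $L$-Lipschitz gradient, so that for all $\bx,\by$,
\begin{equation}
f(\by)\leq f(\bx)+\nabla f(\bx)^T(\by-\bx)+\tfrac{L}{2}\|\by-\bx\|^2.
\label{eq:smooth}
\end{equation}
\end{assumption}

\begin{assumption}[Strong convexity]
\label{as:convex}
There is $\mu>0$ such that for every $f=F_k^t$ and all $\bx,\by$,
\begin{equation}
f(\by)\geq f(\bx)+\nabla f(\bx)^T(\by-\bx)+\tfrac{\mu}{2}\|\by-\bx\|^2.
\label{eq:convex}
\end{equation}
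\end{assumption}

\begin{assumption}[Sampling noise]
\label{as:noise}
There are $C_1\geq1$ and $C_2\geq0$ such that
$\E_t[\bg_k(t)]=\nabla F_k^t(\bt(t))$ and
\begin{equation*}
\E_t\|\bg_k(t)\|^2\leq C_1\|\nabla F_k^t(\bt(t))\|^2+C_2.
\end{equation*}
\end{assumption}

\begin{assumption}[Drift]
\label{as:drift}
$\|\bt^{t,*}-\bt^{t-1,*}\|\leq M(t)$ for all $t\geq1$.
\end{assumption}

\begin{assumption}[Local optimizers]
\label{as:local}
There are constants $\Lambda_k$ with $\|\bt_k^{t,*}\|\leq\Lambda_k$ for all
$k$ and $t$.
\end{assumption}

Comparing \eqref{eq:smooth} with \eqref{eq:convex} shows that $\mu\leq L$.
Subtracting the two lines of Definition~\ref{def:het} gives
\begin{equation}
\sum_{k\in\Pi}w_kh_k^t(\bt^{t,*})=\Gamma_1^t(\Pi)-\Gamma_2^t(\Pi)
\leq\frac{\Omega}{2}.
\label{eq:het}
\end{equation}

\begin{remark}
\label{rem:omega}
Heterogeneity enters our proof only through \eqref{eq:het}, so the results
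hold for any $\Omega$ that satisfies this inequality. The sole role of
Assumption~\ref{as:local} is to ensure that a finite one exists. With
$\Lambda=\max_k\Lambda_k$, Appendix~\ref{app:finite} shows that
\begin{equation}
2h_k^t(\bt^{t,*})\leq L(1+L/\mu)^2\Lambda^2.
\label{eq:finite}
\end{equation}
Hence finite $\varphi_1,\varphi_2$ exist whenever the values $F_k^{t,*}$ are
bounded. Otherwise they need not exist,\footnote{Take $K=2$, $p_k(t)=1/2$,
$F_1^t(\theta)=\theta^2+t$, and $F_2^t(\theta)=\theta^2$. With exact gradients
all five assumptions hold, but $\Gamma_1^t(\{2\})=t/2$. The finiteness claim
made in \cite{hu} therefore needs this proviso.} but the right-hand side of
\eqref{eq:finite} can still serve as $\Omega$.
\end{remark}

\subsection{Convergence Results}
Define
\begin{align*}
C_3&=\alpha\Omega+\alpha^2\left(C_2+2(C_1-1)L^2\Omega/\mu\right),\\
C_4&=1-\mu\alpha+2(C_1-1)L^2\alpha^2,\\
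\kappa(t)&=C_4\left(1+2M(t)\right),
\end{align*}
and let $\bar\kappa_{t_1,t_2}$ be the arithmetic mean of $\kappa(j)$ over the
integers $j$ between $t_1$ and $t_2$, both included.

\begin{theorem}[Hu, Chen, and Larsson \cite{hu}]
\label{thm}
Let Assumptions~\ref{as:smooth}--\ref{as:local} hold with $M(t)=m/(t+1)$,
$m>0$, and let
\begin{equation}
\alpha<\min\left[\frac{\mu}{4(C_1-1)L^2},\frac1L\right],
\label{eq:rate}
\end{equation}
where the first entry is omitted if $C_1=1$. Then $C_4<1$, and for all
integers $t\geq t_0>\lfloor m\rfloor$,
\begin{align}
&\E\|\bt(t+1)-\bt^{t,*}\|^2
\leq\bar\kappa_{t_0,t}^{\,t-t_0+1}\|\bt(t_0)-\bt^{t_0-1,*}\|^2\nonumber\\
&\qquad+3mC_4\sum_{i=t_0}^{t}\frac{\bar\kappa_{t_0+1,t}^{\,t-i}}{i+1}
+C_3\,\frac{1-\bar\kappa_{t_0+1,t}^{\,t-t_0+1}}{1-\bar\kappa_{t_0+1,t}}.
\label{eq:main}
\end{align}
Here $\E$ averages over the schedules and mini-batches of iterations
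$t_0,\ldots,t$, given the past up to $\bt(t_0)$. The last fraction is read as
$t-t_0+1$ if $\bar\kappa_{t_0+1,t}=1$. See Appendix~\ref{app:thm}.
\end{theorem}

\begin{remark}
\label{rem:limit}
The error floor obtained in \cite{hu},
\begin{equation}
\limsup_{t\to\infty}\E\|\bt(t+1)-\bt^{t,*}\|^2\leq\frac{C_3}{1-C_4},
\label{eq:limit}
\end{equation}
can be read off the recursion behind \eqref{eq:main} without estimating any
series. It holds for every drift bound with $M(t)\to0$, as shown in
Appendix~\ref{app:limit}.
\end{remark}

\begin{remark}
\label{rem:rate}
If \eqref{eq:rate} is replaced by $\alpha<1/(LC_1)$, the same proofs apply
with $\delta=0$ in Lemma~\ref{lem}. Then \eqref{eq:main} and \eqref{eq:limit}
hold with $1-\mu\alpha$ in place of $C_4$ and $\alpha\Omega+\alpha^2C_2$ in
place of $C_3$, and the floor becomes $(\Omega+\alpha C_2)/\mu$. For
$C_1\geq2$, this interval of learning rates is at least $2L/\mu$ times as long
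as \eqref{eq:rate}.

The term $\Omega/\mu$ cannot be improved. Take two devices with equal data
shares, exact gradients, and losses $\frac\mu2(\theta-1)^2$ and
$\frac\mu2(\theta+1)^2$, and always schedule the first. Then
$\varphi_1=\mu/2$, $\varphi_2=0$, $\theta^{t,*}=0$, and $\theta(t)\to1$, so
the squared error tends to $1=\Omega/\mu$.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}
We have derived the convergence theorem of \cite{hu} from one inequality for a
single SGD step on a non-negative function. Scheduling enters only as a convex
combination, and heterogeneity only as the excess loss at the global
optimizer. The argument needs no separate variance analysis, and it gives
constants that are at least as good as the original ones.

\appendix
\subsection{Proof of \eqref{eq:finite}}
\label{app:finite}
Since $\nabla F_k^t(\bt_k^{t,*})=\boldsymbol0$, Assumptions~\ref{as:smooth}
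and~\ref{as:local} give $\|\nabla F_k^t(\boldsymbol0)\|\leq L\Lambda$ for
every $k$. Thus $\|\nabla F^t(\boldsymbol0)\|\leq L\Lambda$. The function
$F^t$ is $\mu$-strongly convex and its gradient vanishes at $\bt^{t,*}$, so
\begin{equation*}
\mu\|\bt^{t,*}\|^2\leq-\nabla F^t(\boldsymbol0)^T\bt^{t,*}
\leq L\Lambda\|\bt^{t,*}\|.
\end{equation*}
Hence $\|\bt^{t,*}\|\leq L\Lambda/\mu$.\footnote{This bound is derived in
\cite{hu} for twice-differentiable losses. A sharper bound of the same kind
appears in \cite[Lemma~2]{abrar}.} By \eqref{eq:smooth},
$2h_k^t(\bt^{t,*})\leq L\|\bt^{t,*}-\bt_k^{t,*}\|^2$, and \eqref{eq:finite}
follows from the triangle inequality.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm}}
\label{app:thm}
We rely on one lemma, which is proved at the end of this subsection.

\begin{lemma}
\label{lem}
Let $h:\mathbb{R}^d\to[0,\infty)$ satisfy \eqref{eq:smooth} and
\eqref{eq:convex}, and let $\bx,\bz\in\mathbb{R}^d$. Let $\bg$ be a random
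vector with $\E[\bg]=\nabla h(\bx)$ and
$\E\|\bg\|^2\leq C_1\|\nabla h(\bx)\|^2+C_2$. If $\delta\geq0$ and
$\alpha LC_1\leq1+\delta$, then
\begin{align*}
\E\|\bx-\alpha\bg-\bz\|^2
&\leq(1-\mu\alpha+2\alpha L\delta)\|\bx-\bz\|^2\\
&\quad+2\alpha(1+2\delta)h(\bz)+\alpha^2C_2.
\end{align*}
\end{lemma}

Because $\alpha L<1$, we may take $\delta=\alpha L(C_1-1)$. For this choice,
using $\mu\leq L$,
\begin{equation*}
1-\mu\alpha+2\alpha L\delta=C_4,\qquad
\alpha(1+2\delta)\Omega+\alpha^2C_2\leq C_3,
\end{equation*}
and \eqref{eq:rate} gives $0<C_4\leq1-\mu\alpha/2$. Apply the lemma to each
scheduled device, with $h=h_k^t$, $\bx=\bt(t)$, and $\bz=\bt^{t,*}$. By
\eqref{eq:update}, convexity of $\|\cdot\|^2$, and \eqref{eq:het},
\begin{align*}
&\E_t\|\bt(t+1)-\bt^{t,*}\|^2\\
&\quad\leq\sum_{k\in\Pi(t)}w_k(t)\,\E_t\|\bt(t)-\alpha\bg_k(t)-\bt^{t,*}\|^2\\
&\quad\leq C_4\|\bt(t)-\bt^{t,*}\|^2+C_3.
\end{align*}
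Put $r=\|\bt(t)-\bt^{t-1,*}\|$ and $e(t)=\E[r^2]$. By
Assumption~\ref{as:drift} and $2r\leq r^2+1$, the last squared norm is at most
$(r+M(t))^2\leq(1+M(t))(r^2+M(t))$. Therefore
\begin{equation}
e(t+1)\leq C_4\left(1+M(t)\right)\left(e(t)+M(t)\right)+C_3.
\label{eq:rec}
\end{equation}
For $t\geq t_0$ we have $M(t)\leq1$, so the right-hand side is at most
$\kappa(t)e(t)+3C_4M(t)+C_3$. By induction,
\begin{align*}
e(t+1)&\leq e(t_0)\prod_{j=t_0}^{t}\kappa(j)\\
&\quad+\sum_{i=t_0}^{t}\left(\frac{3mC_4}{i+1}+C_3\right)
\prod_{j=i+1}^{t}\kappa(j).
\end{align*}
A geometric mean is at most the arithmetic mean, so the first product is at
most $\bar\kappa_{t_0,t}^{\,t-t_0+1}$. Likewise, the second is at most
$\bar\kappa_{i+1,t}^{\,t-i}\leq\bar\kappa_{t_0+1,t}^{\,t-i}$, as $\kappa$ is
decreasing. Summing the geometric series that multiplies $C_3$ gives
\eqref{eq:main}.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem}}
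We use $h\geq0$ at two points. At $\bx-\nabla h(\bx)/L$, inequality
\eqref{eq:smooth} bounds $h$ by $h(\bx)-\|\nabla h(\bx)\|^2/(2L)$, so
\begin{equation}
\|\nabla h(\bx)\|^2\leq2Lh(\bx).
\label{eq:self}
\end{equation}
Next, apply \eqref{eq:smooth} with base point $\bz$ to $\bx$ and to its
reflection $2\bz-\bx$. The linear terms cancel in the sum, so
\begin{equation}
h(\bx)\leq h(\bx)+h(2\bz-\bx)\leq2h(\bz)+L\|\bx-\bz\|^2.
\label{eq:reflect}
\end{equation}
Now expand the square. Bound the inner product by \eqref{eq:convex} with
$\by=\bz$, and the second moment by $2LC_1h(\bx)+C_2$ using \eqref{eq:self}:
\begin{align*}
&\E\|\bx-\alpha\bg-\bz\|^2\\
&\quad=\|\bx-\bz\|^2+2\alpha\nabla h(\bx)^T(\bz-\bx)+\alpha^2\E\|\bg\|^2\\
&\quad\leq(1-\mu\alpha)\|\bx-\bz\|^2+2\alpha h(\bz)+\alpha^2C_2\\
&\qquad+2\alpha(\alpha LC_1-1)h(\bx).
\end{align*}
The last term is at most $2\alpha\delta h(\bx)$, and inserting
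\eqref{eq:reflect} proves the lemma.\hfill$\square$

\subsection{Proof of \eqref{eq:limit}}
\label{app:limit}
The derivation of \eqref{eq:rec} did not use the form of $M(t)$, and
\eqref{eq:rec} shows that every $e(t)$ is finite. Fix $0<\varepsilon<1-C_4$.
If $M(t)\to0$, then for all large $t$,
\begin{equation*}
e(t+1)\leq(C_4+\varepsilon)e(t)+C_3+\varepsilon.
\end{equation*}
Hence $\limsup_{t\to\infty}e(t)\leq(C_3+\varepsilon)/(1-C_4-\varepsilon)$, and
we let $\varepsilon\to0$.\hfill$\square$

\end{document}
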